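# A midpoint proof of the characterization set theorem for the nucleolus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Granot, Granot and Zhu proved that a collection of coalitions determines the nucleolus if, at a nucleolus point of the restricted game, every other coalition is a linear combination of members of the collection whose excesses are no larger than its own. We prove this theorem directly from the definition of the nucleolus, by comparing two allocations with their midpoint. The proof uses neither balanced collections nor duality, and it applies to any convex set of allocations. We also give a short derivation, from Tardos' theorem, of their result that a given characterization set of polynomial size yields a strongly polynomial algorithm.

**Key words:** Cooperative game, nucleolus, characterization set, lexicographic order, strongly polynomial algorithms

## 1. Introduction

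The nucleolus of an $n$-player game is defined in terms of $2^n$ excesses, but often only a few of them matter. Huberman [1980] showed that the essential coalitions suffice when the core is nonempty. Granot, Granot and Zhu [1998], henceforth GGZ, called a collection that suffices a *characterization set*. Their main theorem (Theorem 2.3 therein) is a general criterion for recognizing one, and they applied it to monotone games with a nonempty core, minimum cost spanning tree games and assignment games. Related results are due to Reijnierse [1995] and Reijnierse and Potters [1998]. For later work on such sets see Solymosi and Sziklai [2016] and Könemann, Toth and Zhou [2021].

The proof in GGZ has four ingredients. The first is the balancedness criterion of Maschler, Potters and Tijs [1992] for games with restricted coalitions. The second is a lemma on enlarging balanced collections. The third is the criterion of Kohlberg [1971], or of Sobolev [1975], for the unrestricted game. The fourth is the uniqueness of the restricted nucleolus when the permitted coalitions span $\mathbf R^N$.

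In this paper we dispense with all four. Given two allocations, we consider only the coalitions that are charged different amounts by them. The hypothesis of the theorem places a worst-off such coalition in the given collection, and one comparison with the midpoint then finishes the proof. No outside result is used, and the nucleolus and the prenucleolus are treated together.

The devices themselves are classical. Averaging two allocations is the usual way to prove that the nucleolus is unique (Schmeidler [1969]). The closest argument we know is that of Dornai and Pintér [2024, Theorem 15], who use the midpoint and the first coalition on which two allocations differ to prove uniqueness under restricted cooperation. Coalitions of constant excess are discarded in Maschler, Peleg and Shapley [1979]. Pairwise comparisons also underlie the description of the nucleolus by objections and counterobjections (Osborne and Rubinstein [1994]) and the theory of max-min fairness (Radunović and Le Boudec [2007]). Our contribution is to observe that the uniqueness argument, run on two collections at once, proves the whole GGZ theorem.

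The paper is arranged as follows. Section 2 contains the proof. Section 3, which is independent of that proof, treats the complexity theorem of GGZ (Theorem 4.8 therein). Section 4 gives an example concerning supersets of characterization sets.

## 2. The characterization set theorem

Let $\Gamma=(N;c)$ be a cost game: $N$ is a finite set of players and $c:2^N\to\mathbf R$ satisfies $c(\emptyset)=0$. For $x\in\mathbf R^N$ and $S\subseteq N$, write $x(S)=\sum_{i\in S}x_i$. The *excess* of $S$ at $x$ is $e(S,x)=c(S)-x(S)$, and $e_S\in\{0,1\}^N$ is the characteristic vector of $S$.

For $\mathcal F\subseteq 2^N$, let $\theta_{\mathcal F}(x)$ list the excesses $e(S,x)$, $S\in\mathcal F$, in nondecreasing order. With $\ge_l$ denoting the lexicographic order, put, for $X\subseteq\mathbf R^N$,

$$\mathcal N(\mathcal F,X)=\{x\in X:\ \theta_{\mathcal F}(x)\ge_l\theta_{\mathcal F}(y)\ \text{ for all } y\in X\}.$$

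The sets of preimputations and of imputations,

$$X^*(\Gamma)=\{x: x(N)=c(N)\},\qquad X(\Gamma)=\{x\in X^*(\Gamma): x_i\le c(\{i\})\text{ for all } i\in N\},$$

are both convex. The *prenucleolus* is $\mathcal N(2^N,X^*(\Gamma))$ and the *nucleolus* is $\mathcal N(2^N,X(\Gamma))$.

**Definition 2.1.** *A collection $\mathcal T\subseteq 2^N$ is a **characterization set**, or **c-set**, with respect to $X$ if $\mathcal N(\mathcal T,X)=\mathcal N(2^N,X)$.*

Theorem 2.3 of GGZ is the last assertion of the following theorem, for $X=X(\Gamma)$ and $X=X^*(\Gamma)$.

**Theorem 2.2.** *Let $X\subseteq\mathbf R^N$ be convex, let $\mathcal T\subseteq 2^N$, and let $x\in\mathcal N(\mathcal T,X)$. Suppose that to each $S\in 2^N\setminus\mathcal T$ there corresponds a subcollection $\mathcal T_S\subseteq\mathcal T$ such that*

*(i) $e(T,x)\le e(S,x)$ for all $T\in\mathcal T_S$,*

*(ii) $e_S\in\operatorname{Span}\{e_T:T\in\mathcal T_S\}$.*

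*Then $\mathcal N(\mathcal F,X)=\{x\}$ whenever $\mathcal T\subseteq\mathcal F\subseteq2^N$. In particular, $\mathcal T$ is a c-set with respect to $X$.*

We first record a property of sorted lists.

**Lemma 2.3.** *Let $x,y\in\mathbf R^N$, $\mathcal F\subseteq 2^N$ and $\mathcal D=\{S\subseteq N:x(S)\ne y(S)\}$. If $\mathcal D\cap\mathcal F\neq\emptyset$ and*

$$\min_{S\in\mathcal D\cap\mathcal F}e(S,x)>\min_{S\in\mathcal D\cap\mathcal F}e(S,y),$$

*then $\theta_{\mathcal F}(x)>_l\theta_{\mathcal F}(y)$.*

*Proof.* Let $\beta$ be the minimum on the right. Coalitions outside $\mathcal D$ contribute the same entries to both lists. Hence the lists have the same entries below $\beta$, while $\beta$ itself occurs more often in $\theta_{\mathcal F}(y)$. At the first position where they differ, $\theta_{\mathcal F}(y)$ therefore has $\beta$ and $\theta_{\mathcal F}(x)$ has a larger entry. ■

*Proof of Theorem 2.2.* Suppose, to the contrary, that $\theta_{\mathcal F}(y)\ge_l\theta_{\mathcal F}(x)$ for some $y\in X\setminus\{x\}$. Let $z=(x+y)/2\in X$, and put

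$$\mathcal D=\{S\subseteq N:x(S)\ne y(S)\}=\{S\subseteq N:x(S)\ne z(S)\},\qquad \alpha=\min_{S\in\mathcal D}e(S,x).$$

Here $\mathcal D\neq\emptyset$ because $y\ne x$.

The minimum $\alpha$ is attained in $\mathcal D\cap\mathcal T$. Indeed, suppose it is attained at $S\notin\mathcal T$. By (ii), the nonzero number $x(S)-y(S)$ is a linear combination of the numbers $x(T)-y(T)$, $T\in\mathcal T_S$. So some $T\in\mathcal T_S$ lies in $\mathcal D$, and by (i) it also attains the minimum.

Since $\theta_{\mathcal F}(y)\ge_l\theta_{\mathcal F}(x)$, Lemma 2.3 gives $e(S,y)\ge\alpha$ for all $S\in\mathcal D\cap\mathcal F$. Thus, for each $T\in\mathcal D\cap\mathcal T$, the excesses $e(T,x)$ and $e(T,y)$ are distinct numbers, both at least $\alpha$. Their average $e(T,z)$ then exceeds $\alpha$, so

$$\min_{T\in\mathcal D\cap\mathcal T}e(T,z)>\alpha=\min_{T\in\mathcal D\cap\mathcal T}e(T,x).$$

By Lemma 2.3, $\theta_{\mathcal T}(z)>_l\theta_{\mathcal T}(x)$, which contradicts $x\in\mathcal N(\mathcal T,X)$. ■

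**Remark 2.4.** *Uniqueness of the nucleolus was not assumed. It is the case $\mathcal T=2^N$ of the theorem, in which the hypothesis on the subcollections is vacuous.*

## 3. Polynomial computability of the nucleolus

GGZ prove their complexity theorem with a version of the procedure of Kopelowitz [1967], in which dual solutions identify the constraints to be fixed. This bookkeeping can be avoided by maximizing cumulative sums of the sorted excesses. That formulation is taken from Ogryczak and Śliwiński [2006], and Puerto and Perea [2013] use such sums for the nucleolus. We only check that it is strongly polynomial.

Like GGZ, we rely on the following result for solving linear programs.

**Theorem 3.1.** (Tardos [1986]) *A rational linear program $\max\{d\cdot w:Aw\le b\}$ can be solved with a number of arithmetic operations and comparisons polynomial in the binary size of $A$ alone. The numbers that occur have size polynomial in the size of $(A,b,d)$.*

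**Theorem 3.2.** *Let $X$ be $X(\Gamma)$ or $X^*(\Gamma)$, and let $\mathcal T$ be a nonempty collection with $\mathcal N(\mathcal T,X)\ne\emptyset$. Suppose we are given $\mathcal T$ and the rational costs of its members, of the singletons and of $N$. Then a point of $\mathcal N(\mathcal T,X)$ can be found with a number of operations polynomial in $|N|$ and $|\mathcal T|$, on numbers of size polynomial in the input size.*

*Proof.* Let $m=|\mathcal T|$, and let $L_k(x)$ be the sum of the first $k$ entries of $\theta_{\mathcal T}(x)$. The vectors $L(x)=(L_1(x),\dots,L_m(x))$ are ordered lexicographically exactly as the vectors $\theta_{\mathcal T}(x)$ are. Moreover,

$$L_k(x)=\max_{t\in\mathbf R}\Big(kt-\sum_{T\in\mathcal T}\max\{0,\,t-e(T,x)\}\Big).$$

Indeed, the $k$ smallest excesses alone contribute at least $kt-L_k(x)$ to the sum, and equality holds when $t$ is the $k$th smallest excess.

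Let $Q$ be the polyhedron of all $(x,t,u)$ satisfying

$$x\in X,\qquad u_{kT}\ge0,\qquad u_{kT}\ge t_k-e(T,x)\qquad(1\le k\le m,\ T\in\mathcal T),$$

and let $f_k=kt_k-\sum_{T\in\mathcal T}u_{kT}$. On $Q$ we have $f_k\le L_k(x)$ for all $k$, and for each $x\in X$ some $(t,u)$ gives equality for all $k$ at once. Hence $(f_1,\dots,f_m)$ has a lexicographic maximum on $Q$, and the $x$-part of every maximizer lies in $\mathcal N(\mathcal T,X)$.

To find a maximizer, maximize $f_1,\dots,f_m$ in turn, each time adding the equation that fixes $f_k$ at its optimal value. Each of these $m$ programs has an optimal solution, since a lexicographic maximizer solves all of them. Their matrices have polynomially many rows and columns, with integer entries of absolute value at most $m$.

Each optimal set is a nonempty face of $Q$. By Cramer's rule, applied to a minimal face within it, it contains a point of size polynomial in the input size, uniformly in $k$. The added right-hand sides therefore have polynomial size, and Theorem 3.1 completes the proof. ■

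The prenucleolus is always nonempty, and so is the nucleolus if $X(\Gamma)\ne\emptyset$ (Schmeidler [1969], Sobolev [1975]). Applying Theorem 3.2 to a c-set thus gives Theorem 4.8 of GGZ:

**Corollary 3.3.** *Consider a class of games for which a c-set of size polynomial in $|N|$ can be found in polynomial time, the costs required in Theorem 3.2 being available. Then the nucleolus, when it exists, can be computed in strongly polynomial time. The same holds for the prenucleolus.*

## 4. An example

Before stating their Algorithm 4.7, GGZ add the coalitions $N\setminus\{i\}$ to the given c-set, on the ground that supersets of c-sets are c-sets. Theorem 2.2 justifies this step for collections that satisfy its hypothesis. For arbitrary c-sets the step can fail, which is why Section 3 avoids it.

**Example 4.1.** Let $N=\{1,2,3,4\}$. Let $N$ and all pairs have cost $0$, let $c(\{1,2,3\})=1$, and let all singletons and the other triples have cost $2$.

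At $x=0$ no excess is negative. Any other preimputation $y$ has $y(S)\neq0$ for some pair $S$, so either $S$ or its complement has negative excess. Hence the nucleolus is $\{0\}$.

Let $\mathcal T$ consist of $N$ and the singletons. Every nonzero imputation gives some singleton an excess below $2$. So $\mathcal N(\mathcal T,X(\Gamma))=\{0\}$, and $\mathcal T$ is a c-set.

Now let $\mathcal F=\mathcal T\cup\{N\setminus\{i\}:i\in N\}$. Then $\theta_{\mathcal F}(0)$ begins with $(0,1)$. For the imputation $y=(-\tfrac16,-\tfrac16,-\tfrac16,\tfrac12)$, the vector $\theta_{\mathcal F}(y)$ begins with $(0,\tfrac32)$. Hence $\mathcal F$ is not a c-set.

## References

Dornai Z, Pintér M (2024) TU-games with utilities: the prenucleolus and its characterization set. arXiv:2407.15372

Granot D, Granot F, Zhu WR (1998) Characterization sets for the nucleolus. International Journal of Game Theory 27:359–374

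Huberman G (1980) The nucleolus and the essential coalitions. In: Analysis and optimization of systems, Springer, Berlin, pp. 416–422

Kohlberg E (1971) On the nucleolus of a characteristic function game. SIAM Journal on Applied Mathematics 20:62–66

Könemann J, Toth J, Zhou F (2021) On the complexity of nucleolus computation for bipartite b-matching games. arXiv:2105.07161

Kopelowitz A (1967) Computation of the kernels of simple games and the nucleolus of n-person games. RM-31, Mathematics Department, The Hebrew University of Jerusalem

Maschler M, Peleg B, Shapley LS (1979) Geometric properties of the kernel, nucleolus, and related solution concepts. Mathematics of Operations Research 4:303–338

Maschler M, Potters JAM, Tijs SH (1992) The general nucleolus and the reduced game property. International Journal of Game Theory 21:85–106

Ogryczak W, Śliwiński T (2006) On direct methods for lexicographic min-max optimization. In: Computational science and its applications – ICCSA 2006, Springer, Berlin

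Osborne MJ, Rubinstein A (1994) A course in game theory. MIT Press, Cambridge, MA

Puerto J, Perea F (2013) Finding the nucleolus of any n-person cooperative game by a single linear program. Computers & Operations Research 40:2308–2313

Radunović B, Le Boudec J-Y (2007) A unified framework for max-min and min-max fairness with applications. IEEE/ACM Transactions on Networking 15:1073–1083

Reijnierse JH (1995) Games, graphs and algorithms. Ph.D. thesis, University of Nijmegen

Reijnierse JH, Potters JAM (1998) The B-nucleolus of TU-games. Games and Economic Behavior 24:77–96

Schmeidler D (1969) The nucleolus of a characteristic function game. SIAM Journal on Applied Mathematics 17:1163–1170

Sobolev A (1975) A characterization of optimality principles in cooperative games by functional equations. Mathematical Methods in the Social Sciences 6:94–151

Solymosi T, Sziklai B (2016) Characterization sets for the nucleolus in balanced games. Operations Research Letters 44:520–524

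Tardos É (1986) A strongly polynomial algorithm to solve combinatorial linear programs. Operations Research 34:250–256
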